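# Flatness Discrepancy Controls Generalization to Unseen Clients: A Sharp Bound for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated methods try to make local and global flatness agree, so that the trained model will serve clients that took no part in training. We prove a guarantee of this kind for two-layer ReLU networks of any width, under arbitrary heterogeneity. Let $H$ be the Gauss–Newton matrix, measure sharpness by $\operatorname{tr}(H\ln H)$, and let $\Delta$ be the average local sharpness minus the global sharpness. For $N$ clients with $m$ examples each in dimension $d$, the loss on unseen clients exceeds the training loss by

$$O\left(\frac{\Delta}{\ln(N/K)}+\operatorname{tr}H\,\sqrt{\frac KN}\right),\qquad K\asymp d\ln(Nm).$$

For the squared loss this holds for all networks simultaneously, using the unlabeled inputs of the unseen clients and one explicit label-free correction. For convex Lipschitz losses it holds for every training algorithm, after neurons are screened by curvature and predictions are averaged over cohorts. Both terms are necessary, and the optimal leading constant in the first is $1/2$. A construction from locally decodable codes shows that the averaging cannot be removed, and the bound fails at depth three.

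## 1. Introduction

A model produced by federated learning (FL) is trained on some clients and used by others. The difference between its losses on the two groups is the *participation gap* (Yuan et al., 2022). Under heterogeneity, each client is a single draw from the client population, however much data it holds. Uniform bounds on this gap therefore require more clients than the VC dimension of the model (Hu et al., 2023), a condition that overparameterized models do not meet.

Work on sharpness-aware FL suggests that the loss landscape could take the place of this count. Lee & Yoon (2024) introduced the *flatness discrepancy*, the difference between local and global sharpness. In their paper on FedScar, Lu et al. (2026) report that test accuracy has correlation $-0.716$ with an empirical discrepancy and only $0.009$ with flatness itself. They identify discrepancy as a basic obstacle to generalization. Their theorems concern optimization and the decay of the discrepancy, so the step from discrepancy to generalization remains unproved.

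Can agreement of curvature certify a model that has far more parameters than there are clients? We show that it can. A network may be large enough to memorize every client, but one neuron carries only about $d\ln(Nm)$ bits about them. If the neuron's curvature is shared by many more clients than that, it cannot adapt to them individually. An entropic form of the discrepancy, computed from eigenvalues alone, limits the total curvature of the neurons that are not shared.

The contributions are as follows.

- **A bound for every network.** Theorem 5.2 predicts the squared loss on unseen clients without their labels. It holds uniformly over all widths and weights, and hence also for networks trained to minimize the discrepancy.
- **A bound for every algorithm.** Theorem 5.5 covers convex Lipschitz losses, and its discrepancy and trace are those of the participating clients. The number of clients it needs scales with the parameter count of one neuron.
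- **Matching lower bounds.** Theorem 6.1 shows that neither flatness nor small discrepancy suffices alone. The first term has the optimal constant, and the second is tight up to logarithms.
- **The limits of the result.** Theorem 6.2 turns a locally decodable code into a flat network with negligible discrepancy that overfits its cohort. Proposition 6.3 rules out depth three.

## 2. Preliminaries and Motivation

### 2.1. Clients and Networks

A client $Z$ is a list of $m$ examples $(x,y)$ with $x\in\mathbb R^d$. We write $\mathbb E_Z$ for the average over this list and $|\cdot|$ for the Euclidean norm. For $\mathbb R^k$-valued functions of an example, let

$$\langle g,h\rangle_Z=\mathbb E_Z\langle g,h\rangle,\qquad \|h\|_Z=\mathbb E_Z|h|.$$

A neuron is a triple $\omega=(a,w,c)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$. A network $\theta=(\omega_j)$ is any finite list of neurons, and it computes

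$$h_\theta=\sum_j h_{\omega_j},\qquad h_\omega(x)=a\,(\langle w,x\rangle+c)_+ .$$

### 2.2. Local and Global Curvature

Let $J(x)$ be the Jacobian of $h_\theta(x)$ with respect to $\theta$, taking the ReLU derivative to be zero at zero. The local curvature, and the global curvature of a list of clients $Z_1,\dots,Z_N$, are

$$H_Z=\mathbb E_Z\,J^\top J,\qquad H=\frac1N\sum_{i=1}^N H_i,\qquad H_i=H_{Z_i}.$$

These Gauss–Newton matrices do not involve labels. At an interpolating point with no vanishing preactivation, $H_Z$ is the Hessian of

$$f_Z(\theta)=\tfrac12\,\mathbb E_Z|h_\theta(x)-y|^2 .$$

At such a point, the flatness discrepancy of Lee & Yoon for perturbation radius $\rho$ is

$$\frac{\rho^2}{2}\Big(\frac1N\sum_i\lambda_{\max}(H_i)-\lambda_{\max}(H)\Big)+O(\rho^3).\tag{1}$$

### 2.3. From the Top Eigenvalue to Entropic Discrepancy

Neither global flatness nor (1) can control the participation gap, as the following example shows.

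**Example 2.1.** In population A, each client draws $n$ uniform points on the unit circle, labels them with independent random signs, and stores $N$ copies of each. Take $N$ such clients. For each distinct example $(x_0,y_0)$, use the neuron

$$y_0\big(1+\Lambda(\langle x_0,x\rangle-1)\big)_+,$$

with $\Lambda$ so large that its preactivation is negative at the other training points. This network interpolates, while every predictor has expected absolute loss at least $1$ on a new client. Each $H_i$ has $n$ nonzero eigenvalues, all equal to $3/n$. So (1) and $\|H_i-H\|_{\rm op}$ can both be made arbitrarily small.

In population B, every client holds the same $Nn$ distinct examples just drawn. The same network now has zero loss on new clients. The pooled training data are identical in A and B, so no function of the network and the pooled data can distinguish them.

To separate the two populations we use the whole spectrum. Put $\Phi(H)=\operatorname{tr}(H\ln H)$, with $0\ln0=0$. The **entropic flatness discrepancy** is

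$$\Delta=\frac1N\sum_{i=1}^N\Phi(H_i)-\Phi(H)\ \ge 0.\tag{2}$$

It equals $3\ln N$ in population A and $0$ in population B.

This quantity is a multi-directional version of (1). Suppose an adversary may perturb along any number of orthogonal directions and pays $t$ for each. The resulting sharpness is $\operatorname{tr}(H-tI)_+$. Integrating eigenvalue by eigenvalue gives

$$\Delta=\int_0^\infty\Big(\frac1N\sum_i\operatorname{tr}(H_i-tI)_+-\operatorname{tr}(H-tI)_+\Big)\frac{dt}{t}.$$

When the local traces are equal, $\Delta/\operatorname{tr}H$ is the information quantity of Holevo (1973). It measures how much the curvature reveals about a client's identity.

*Table 1. Scope of related generalization guarantees.*

| Work | Controlling quantity | Unseen clients | Any width | Any input law |
|---|---|---|---|---|
| Hu et al. (2023) | VC dimension | ✓ | ✗ | ✓ |
| Wu & Su (2023); Wen et al. (2023) | Trace, for bias-free networks | ✗ | ✓ | ✗ |
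| Liang et al. (2025) | Top eigenvalue | ✗ | ✓ | ✗ |
| This paper | Discrepancy and trace | ✓ | ✓ | ✓ |

## 3. Related Work

**Flatness Consistency in FL.** FedSAM (Qu et al., 2022) applies sharpness-aware minimization (Foret et al., 2021) on each client. Later methods aim to align local and global geometry (Lee & Yoon, 2024; Lu et al., 2026; Liu et al., 2026; Xiao et al., 2026). Curvature matching is also used in domain generalization (Ramé et al., 2022). We ask what such alignment guarantees, whichever optimizer produces it.

**Flatness and Generalization.** Sharp networks can generalize (Dinh et al., 2017), so flatness can only be a sufficient condition. Positive results for two-layer networks, such as those of Wu & Su (2023), Wen et al. (2023), Liang et al. (2025) and Vardhan et al. (2026), restrict the data and assume independent examples. The memorizing network in Example 2.1 and the AM–GM step in (4) follow Wen et al. Entropies of the Hessian spectrum were proposed as sharpness measures by Zhang et al. (2025). Example 2.1 shows why the participation gap requires a comparison across clients.

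**Averaging, Symmetrization and Codes.** Cohort averaging is bagging (Breiman, 1996), whose stability at a fixed test point was proved by Soloff et al. (2024). We need stability at a client's own examples, which bagging alone does not provide. Our proof uses a paired sample as in Steinke & Zakynthinou (2020) and an offset process as in Liang et al. (2015). It reduces a convex loss to linear functionals, in the spirit of Carmon et al. (2024). Feldman (2016) showed that individual empirical minimizers can fail on learnable convex problems. The connection between failures of uniform convergence and locally decodable codes is due to Briët et al. (2019).

## 4. Methodology

### 4.1. The Curvature of a Neuron

For a neuron with preactivation $\ell(x)=\langle w,x\rangle+c$, define

$$q_\omega(Z)=\tfrac12\,\mathbb E_Z\big[(\ell(x)+|a|)^2\,\mathbf 1\{\ell(x)>0\}\big],\qquad q_j=q_{\omega_j}.$$

This is a directional curvature. Let $v_j$ have component $a_j/(\sqrt2|a_j|)$ on the output weights of neuron $j$, component $1/\sqrt2$ on its bias, and zeros elsewhere. If $a_j=0$, any unit vector may replace $a_j/|a_j|$. The vectors $v_j$ are orthonormal, and differentiation gives

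$$q_j(Z)=v_j^\top H_Zv_j.\tag{3}$$

By the AM–GM inequality, this curvature bounds the neuron's contribution to the output:

$$\|h_\omega\|_Z\le\tfrac12\,q_\omega(Z).\tag{4}$$

### 4.2. Curvature Screening

Let $\bar q_j$ be the mean of $q_j$ over the training clients, and fix a threshold $\kappa\ge1$. A client $Z$ predicts with

$$h_\theta^Z=\sum_j h_{\omega_j}\,\mathbf 1\{q_j(Z)\le\kappa\bar q_j\}.\tag{5}$$

That is, it switches off the neurons that are much sharper on its data than they were in training. This needs one stored number per neuron and the client's unlabeled inputs. If $H_Z\preceq\kappa H$, the network is unchanged.

### 4.3. Cohort Averaging

Let $\mathcal A$ be any training algorithm, possibly randomized, that maps $N$ clients to a network. Given $2N$ participating clients, draw $B$ independent cohorts, each a uniformly random ordered selection of $N$ distinct clients. Run $\mathcal A$ on each cohort to obtain $\theta_1,\dots,\theta_B$. A new client predicts with

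$$\bar h_B^Z=\frac1B\sum_{b=1}^B h_{\theta_b}^Z,\tag{6}$$

where each network is screened against its own cohort.

## 5. Theoretical Analysis

Throughout, set

$$K=3(d+k+2)\ln(21Nm).$$

For fixed $\kappa\ge e^2$ and $0<\epsilon\le\frac12$, define

$$\mathcal E(\Delta,S)=\frac{(1+3\epsilon)\,\Delta}{2(\ln\kappa-1)}+S\Big(\frac{6\epsilon}{\kappa}+\frac{2\kappa K}{\epsilon N}\Big).$$

If $N\ge K$, the choice $\kappa=e^2\sqrt{N/K}$ and $\epsilon=1/3$ gives

$$\mathcal E(\Delta,S)\le\frac{2\Delta}{2+\ln(N/K)}+45\,S\sqrt{\frac KN}.\tag{7}$$

As $N/K\to\infty$, the choice $\epsilon=1/\ln(N/K)$ and $\kappa=\epsilon^2N/K$ gives

$$\mathcal E(\Delta,S)=\Big(\frac12+o(1)\Big)\frac{\Delta}{\ln(N/K)}+o(1)\,S.\tag{8}$$

### 5.1. Generalization of Every Network

**Assumption 5.1 (Client Population).** Clients are drawn independently from one distribution on lists of $m$ examples.

**Remark.** Clients may have disjoint supports and conflicting labels. Inputs may be unbounded, and the examples within a client may depend on each other in any way.

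Consider $N$ participating clients and $N$ unseen clients. Let $f^{\rm in}$ and $f^{\rm out}$ be the averages of $f_Z$ over the two groups. Let $\Gamma(\theta)$ be the mean of $|h_\theta|^2$ on the unseen group minus its mean on the participating group. Equivalently, $\Gamma$ is the difference between the curvatures of the two groups along the direction that rescales the output layer.

**Theorem 5.2 (Uniform Bound for the Squared Loss).** *Let Assumption 5.1 hold, with $|y|\le1$. Compute $\Delta(\theta)$ and $H(\theta)$ from the inputs of all $2N$ clients. With probability at least $1-4e^{-K}$, every network $\theta$ of every width satisfies*

$$\Big|f^{\rm out}(\theta)-f^{\rm in}(\theta)-\tfrac12\Gamma(\theta)\Big|\le2\,\mathcal E\big(\Delta(\theta),\operatorname{tr}H(\theta)\big)+\sqrt{K/N}.$$

**Remark.** The network is neither screened nor averaged, and only $f^{\rm out}$ involves the unseen labels. At bounded trace, $\mathcal E$ tends to zero when $N/K\to\infty$ and $\Delta=o(\ln(N/K))$. The local curvatures therefore need not become equal. The width, the weight norms and the rank of $H$ may all be much larger than $N$.

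### 5.2. Generalization of Every Algorithm

**Assumption 5.3 (Loss).** The loss is convex and 1-Lipschitz in the prediction, and its expectations below are finite. We write $\mathcal L_Z(h)$ for its mean on client $Z$.

**Assumption 5.4 (Flatness).** The output of $\mathcal A$ satisfies $\operatorname{tr}H\le S$ on its training cohort.

Assumption 5.3 covers the absolute, hinge and logistic losses, and also cross-entropy divided by $\sqrt2$. Let $\widehat{\mathcal L}$ and $\Delta$ be the training loss and the discrepancy of one unmodified run of $\mathcal A$ on $N$ clients. For an independent new client $Z$, let $V=\mathbb E\,\mathbb E_Z|h_\theta^Z|^2$.

**Theorem 5.5 (Participation Gap under Convex Losses).** *Under Assumptions 5.1, 5.3 and 5.4, the predictor (6) satisfies*

$$\mathbb E\,\mathcal L_Z(\bar h_B^Z)\le\mathbb E\,\widehat{\mathcal L}+\mathcal E(\mathbb E\Delta,\,S)+\sqrt{V/B}.$$

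*If also $H_i\preceq\kappa H$ for every client in the training cohort, and $\kappa K\le N$, then $\mathcal E$ may be replaced by $5S\sqrt{\kappa K/N}$.*

**Remark.** By (3) and (4), $\|h_\theta^Z\|_Z\le\kappa S/2$, so $V\le m\kappa^2S^2/4$. The last term therefore always vanishes as $B$ grows. For bounded outputs it is $O(B^{-1/2})$ regardless of $m$.

The proofs of both theorems are in Appendices B and C.

## 6. Tightness and Ablations

This section uses explicit constructions, with $k=1$, to test the ingredients of Theorem 5.5. The proofs are in Appendix D. The letters $c$ and $C$ denote positive absolute constants.

### 6.1. Necessity of Both Terms

**Theorem 6.1 (Lower Bounds).** *Use the absolute loss, and let $0<\eta<1$ and $N\ge2$. In each case below there is a population on which every predictor has expected loss at least $1$ on a new client, even when given that client's inputs. On this population, some algorithm achieves the following.*

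*(a) For any $d\ge2$ and $0<\gamma\le1$, with $m=1$,*

$$\widehat{\mathcal L}=1-\gamma,\qquad\operatorname{tr}H\le3,\qquad\Delta\le2\gamma\ln\Big(\frac{N}{\lfloor d/2\rfloor}+2\Big)+\eta.$$

*(b) For any $S>0$ and $d\ge C\ln N$ with $d\ln d\le N$, and with $m\le(N/\eta)^C$,*

$$\mathbb E\,\widehat{\mathcal L}\le1-c\min\Big\{1,\ S\sqrt{\frac{d}{N\ln d}}\Big\},\qquad\operatorname{tr}H\le S,\qquad\Delta\le\eta.$$

**Remark.** For fixed $d$ and $N\to\infty$, part (a) shows that the constant $1/2$ in (8) cannot be lowered. Part (b) matches the second term of (7) up to logarithms. Both conclusions apply to every possible post-processing of the trained network.

### 6.2. Necessity of Averaging

Let $\mathbb F$ be a finite field and $\mathsf C:\mathbb F^n\to\mathbb F^M$ a code. A *check* for coordinate $i$ consists of positions $p_1,\dots,p_r$ and nonzero coefficients $\gamma_1,\dots,\gamma_r$ such that

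$$\sum_{l=1}^r\gamma_l\,\mathsf C(z)_{p_l}=z_i\quad\text{for all }z.$$

A *smooth $r$-query decoder* assigns to each $i$ a list of $M$ checks, such that each $p_l$ is uniform on $[M]$ for a uniformly chosen check. Efremenko (2012) constructed codes with such decoders for $r=3$, $|\mathbb F|=512$ and $\ln M=\exp(O(\sqrt{\ln n\ln\ln n}))$.

**Theorem 6.2 (Codes Yield Overfitting Networks).** *Take such a code with $r\ge3$ and $n=2N$, and let $0<\eta<1$. There is a population with $d=2r+5$ and $m=O_{r,\mathbb F}(M^5/\eta^2)$, and an algorithm whose output has the following properties.*

1. *Its hinge loss on the training cohort is zero.*
2. *On every list of clients, $\operatorname{tr}H\le9r$ and $\Delta\le\eta$. Moreover $\Gamma=0$, and screening removes no neuron.*
3. *Its expected classification error on a new client is at least $\frac12|\mathbb F|^{1-r}$.*

**Remark.** With Efremenko's code and $\eta=1/N$, the dimension, the trace bound and the error bound are constants, while $\ln m=N^{o(1)}$. So a single network obeys no hinge-loss bound of the form $C\Delta+\operatorname{poly}(S,d,\ln m)/N^{c}$. Even a bound with $m^{o(1)}$ in place of the powers of $\ln m$ would force these codes to have superpolynomial length for every constant $r$. That question goes back to Katz & Trevisan (2000).

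### 6.3. Necessity of the Depth Restriction

**Proposition 6.3.** *There is a population with $d=m=2$ on which every predictor has expected absolute loss at least $1/2$. For every $N$, almost surely, some three-layer ReLU network interpolates the cohort with $H_1=\dots=H_N$ and $\operatorname{tr}H=1$.*

## 7. Conclusion

For two-layer ReLU networks, flatness and flatness consistency together guarantee generalization to unseen clients, with a number of clients independent of the width. Neither property suffices alone. This gives a precise form to the hypothesis of Lu et al. (2026), in which the discrepancy is measured over the whole spectrum.

The curvature used here is that of the network outputs, which differs from the cross-entropy Hessian. We have not shown that FedScar, or any particular optimizer, makes $\Delta$ small. Designing one that provably does is the natural next problem.

## A. Notation

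The following quantities refer to a given list of clients $Z_i$.

| Symbol | Meaning |
|---|---|
| $\operatorname{avg}_i$ | Average over the list |
| $\bar q_j=\operatorname{avg}_i q_j(Z_i)$ | Global curvature of neuron $j$ |
| $u_{ij}=q_j(Z_i)/\bar q_j$ | Ratio of local to global curvature |
| $\lambda\in(0,1/(2\kappa)]$ | Free parameter in the proofs |
| $\varphi(u)=u\ln u-u+1$ | A nonnegative function on $[0,\infty)$ |

We have $\operatorname{avg}_i u_{ij}=1$, and (3) gives $\sum_j\bar q_j\le\operatorname{tr}H$. By (4), a neuron with $\bar q_j=0$ vanishes on the list and at every client that retains it. We omit such neurons from all sums.

## B. Auxiliary Lemmas

We use two published results.

**Monotonicity of relative entropy** (Lindblad, 1975). For positive semidefinite $P,Q$ with $\ker Q\subseteq\ker P$, and any orthonormal basis $\{v\}$,

$$\operatorname{tr}P(\ln P-\ln Q)\ge\sum_v(v^\top Pv)\ln\frac{v^\top Pv}{v^\top Qv}.$$

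The usual statement has unit traces, and this form follows by scaling.

**Warren's bound** (as in Goldberg & Jerrum, 1995). Any $n$ polynomials of degree at most $D$ in $p$ real variables realize at most $(8eDn)^p$ sign patterns in $\{-,0,+\}^n$.

Define

$$\Psi=\sum_j\bar q_j\,\operatorname{avg}_i\Big[\frac{u_{ij}}2\,\mathbf 1\{u_{ij}>\kappa\}+\frac{3\lambda}4\,u_{ij}^2\,\mathbf 1\{u_{ij}\le\kappa\}\Big].\tag{9}$$

The first part will pay for the neurons that are switched off. The second will pay for fluctuations of those that remain.

**Lemma 1 (Discrepancy Limits Concentration).** If $\kappa\ge e^2$ and $\lambda=\epsilon/\kappa$, then

$$\Psi\le\frac{(1+3\epsilon)\Delta}{2(\ln\kappa-1)}+\frac{6\epsilon}{\kappa}\operatorname{tr}H.$$

*Proof.* We have $\Delta=\operatorname{avg}_i\operatorname{tr}H_i(\ln H_i-\ln H)$. Complete the $v_j$ to an orthonormal basis, apply monotonicity, and average over $i$. By Jensen's inequality, each basis vector then contributes a nonnegative amount. Keeping only the $v_j$ gives

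$$\sum_j\bar q_j\,\operatorname{avg}_i\varphi(u_{ij})\le\Delta.\tag{10}$$

For $u>\kappa$ we have $\varphi(u)\ge u(\ln\kappa-1)$. On $[e^2,\kappa]$ we have $\varphi(u)\ge\frac12u\ln u$, and $u/\ln u$ is increasing. Hence

$$u\,\mathbf 1\{u>\kappa\}\le\frac{\varphi(u)}{\ln\kappa-1},\qquad u^2\,\mathbf 1\{u\le\kappa\}\le e^2u+\frac{2\kappa}{\ln\kappa}\varphi(u).$$

Substitute these into (9), and use (10) and $\frac34e^2<6$. $\square$

**Lemma 2 (Correlation with Random Participation).** Fix clients $Z_1,\dots,Z_N$ and functions $g_i$ on their examples with $|g_i|\le1$. There is a function $\Xi:\{\pm1\}^N\to[0,\infty)$ with $\mathbb Ee^{\Xi(\xi)}\le e^K$ for uniform $\xi$, such that the following holds. For every $\xi$, every network $\theta$, and any reference values $\bar q_j$ used in (5) and in $u_{ij}$,

$$\Big|\sum_i\xi_i\langle g_i,h_\theta^{Z_i}\rangle_{Z_i}\Big|\le\sum_j\bar q_j\Big[\frac{\Xi(\xi)}\lambda+\frac{3\lambda}4\sum_{i:\,\xi_i=1}u_{ij}^2\,\mathbf 1\{u_{ij}\le\kappa\}\Big].\tag{11}$$

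The last sum involves only the clients with $\xi_i=1$. This is why Theorem 5.5 needs only the curvature of the training cohort.

*Proof.* For a neuron $\omega$, let

$$z_i(\omega)=\lambda\,\langle g_i,h_\omega\rangle_{Z_i}\,\mathbf 1\{q_\omega(Z_i)\le\kappa\}.$$

By (4), $|z_i|\le\lambda\kappa/2\le1/4$. Set

$$F(z,\xi)=\sum_i\big(\xi_iz_i-3z_i^2\,\mathbf 1\{\xi_i=1\}\big),\qquad\Xi(\xi)=\sup_\omega F(z(\omega),\xi).$$

The zero neuron shows that $\Xi\ge0$.

**Step 1: One neuron.** For $|z|\le1/4$,

$$e^{-z}\le1-z+z^2,\qquad e^{z-3z^2}\le1+z-z^2.$$

The second inequality follows from $\ln(1+s)\ge s-s^2$ at $s=z-z^2$, because $s\ge-1/2$ and $s^2\le2z^2$. The two right-hand sides average to $1$. By independence, $\mathbb Ee^{F(z(\omega),\xi)}\le1$ for each fixed $\omega$.

**Step 2: A finite cover.** Treat $(a,w,c,|a|)$ as $p=d+k+2\ge4$ real variables. There are at most $(8eNm)^p$ activation patterns on the $Nm$ examples. Once the pattern is fixed, the expressions

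$$q_\omega(Z_i)-\kappa,\qquad\lambda\langle g_i,h_\omega\rangle_{Z_i}-t/N\qquad(i\le N,\ t\in\mathbb Z,\ |t|\le N)$$

are at most $4N^2$ polynomials of degree at most two. They realize at most $(64eN^2)^p$ sign patterns.

If two neurons agree in both patterns, their vectors $z$ differ by at most $1/N$ in each coordinate. Since $|\partial F/\partial z_i|\le5/2$, their values of $F$ differ by at most $5/2$. Choosing one neuron from each class and applying Step 1 gives

$$\mathbb Ee^\Xi\le e^{5/2}(512e^2N^3m)^p\le(21Nm)^{3p}=e^K.$$

**Step 3: Summing over neurons.** Both $h_\omega$ and $q_\omega$ are positively homogeneous of degree two in $\omega$. Apply $F\le\Xi$ to $\omega_j/\sqrt{\bar q_j}$, for which (4) gives $|z_i|\le\frac\lambda2u_{ij}\mathbf 1\{u_{ij}\le\kappa\}$. Multiply by $\bar q_j/\lambda$ and sum over $j$. This proves (11) without the absolute value. Replacing every $a_j$ by $-a_j$ gives the other sign. $\square$

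## C. Proofs of the Generalization Bounds

Both proofs use $2N$ independent clients $Z_{i,s}$, indexed by $i\in[N]$ and $s\in\{\pm1\}$. An independent uniform vector $\sigma\in\{\pm1\}^N$ selects the cohort $(Z_{i,\sigma_i})_i$. For fixed $s$, the signs $\xi_i=s\sigma_i$ are uniform, and $\xi_i=1$ exactly when $Z_{i,s}$ is in the cohort. We apply Lemma 2 to each column $s$ and call the resulting variables $\Xi_+$ and $\Xi_-$.

### C.1. Proof of Theorem 5.2

**Step 1: Expanding the square.** The selected and unselected clients have the joint law required by the theorem. Condition on the array. Then

$$f^{\rm out}-f^{\rm in}-\frac\Gamma2=\frac1N\sum_{i,s}s\sigma_i\langle y,h_\theta\rangle_{Z_{i,s}}-\frac1{2N}\sum_{i,s}s\sigma_i\,\mathbb E_{Z_{i,s}}|y|^2.\tag{12}$$

The last term does not depend on $\theta$. By Hoeffding's inequality, its absolute value is at most $\sqrt{K/N}$ except with probability $2e^{-K}$.

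**Step 2: Bounding the linear term.** Take $g_i=y$ in Lemma 2. By Markov's inequality, $\Xi_+,\Xi_-\le2K$ except with probability $2e^{-K}$.

Given $\theta$, compute $\bar q_j$ and $\Psi$ from all $2N$ clients. At each client write $h_\theta=h_\theta^Z+(h_\theta-h_\theta^Z)$. Bound the first part by (11) and the second by (4). The first term on the right of (12) then has absolute value at most

$$2\Psi+\frac{4K\operatorname{tr}H}{\lambda N}.$$

For $\lambda=\epsilon/\kappa$, Lemma 1 bounds this by $2\mathcal E(\Delta,\operatorname{tr}H)$. $\square$

### C.2. Proof of Theorem 5.5

Let $\theta_\sigma$ be the output of $\mathcal A$ on the selected cohort. Write $\mathbb E'$ for expectation over $\sigma$ and the randomness of $\mathcal A$, with the array fixed. On the examples of $Z_{i,s}$, define

$$h_{i,s}^{\rm in}=\mathbb E'\big[h_{\theta_\sigma}^{Z_{i,s}}\,\big|\,\sigma_i=s\big],\qquad h_{i,s}^{\rm out}=\mathbb E'\big[h_{\theta_\sigma}^{Z_{i,s}}\,\big|\,\sigma_i=-s\big].$$

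These expectations exist because screened outputs are bounded, by (4) and Assumption 5.4. In this proof $\bar q_j$, $u_{ij}$ and $\Psi$ refer to the selected cohort.

**Step 1: Reduction to the array.** Let $\bar h_\infty^Z$ be the expectation of (6) given the participating clients and $Z$. The Lipschitz property and the Cauchy–Schwarz inequality give

$$\mathbb E\,\mathcal L_Z(\bar h_B^Z)\le\mathbb E\,\mathcal L_Z(\bar h_\infty^Z)+\sqrt{V/B}.$$

Place $Z$ in slot $(i,s)$. Fill the other slots with a uniformly random ordered selection of $2N-1$ participating clients. The resulting array has the required law, and the average of $h_{i,s}^{\rm out}$ over the selection is $\bar h_\infty^Z$. By convexity, for every $(i,s)$,

$$\mathbb E\,\mathcal L_Z(\bar h_\infty^Z)\le\mathbb E\,\mathcal L_{Z_{i,s}}(h_{i,s}^{\rm out}).\tag{13}$$

**Step 2: The effect of a client's own participation.** At each example, let $g_{i,s}$ be the unit vector in the direction of $h_{i,s}^{\rm in}-h_{i,s}^{\rm out}$, or zero if they agree. These functions depend only on the array, so Lemma 2 applies to them. Since

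$$h_{i,s}^{\rm in}-h_{i,s}^{\rm out}=2\,\mathbb E'\big[s\sigma_i\,h_{\theta_\sigma}^{Z_{i,s}}\big],$$

we obtain

$$\begin{aligned}
\frac1{2N}\sum_{i,s}\|h_{i,s}^{\rm in}-h_{i,s}^{\rm out}\|_{Z_{i,s}}
&=\frac1N\,\mathbb E'\sum_{i,s}s\sigma_i\big\langle g_{i,s},h_{\theta_\sigma}^{Z_{i,s}}\big\rangle_{Z_{i,s}}\\
&\le\frac{2SK}{\lambda N}+\frac{3\lambda}4\,\mathbb E'\sum_j\bar q_j\operatorname{avg}_i\big[u_{ij}^2\mathbf 1\{u_{ij}\le\kappa\}\big].
\end{aligned}\tag{14}$$

Here we used $\mathbb E'\Xi_\pm\le K$ and $\sum_j\bar q_j\le S$. The sums over $\xi_i=1$ in the two columns together count each cohort member once.

**Step 3: Comparison with the training loss.** Convexity, the Lipschitz property and (4) give

$$\frac1{2N}\sum_{i,s}\mathcal L_{Z_{i,s}}(h_{i,s}^{\rm in})\le\mathbb E'\Big[\widehat{\mathcal L}+\frac12\sum_j\bar q_j\operatorname{avg}_i\big[u_{ij}\mathbf 1\{u_{ij}>\kappa\}\big]\Big].\tag{15}$$

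**Step 4: Combining the bounds.** Equations (13)–(15) and the Lipschitz property yield

$$\mathbb E\,\mathcal L_Z(\bar h_\infty^Z)\le\mathbb E\,\widehat{\mathcal L}+\mathbb E\Psi+\frac{2SK}{\lambda N}.$$

Taking $\lambda=\epsilon/\kappa$ and applying Lemma 1 proves the first claim.

If $H_i\preceq\kappa H$, then every $u_{ij}\le\kappa$, so $\Psi\le\frac34\lambda\kappa S$. The choice $\lambda=\frac12\sqrt{K/(\kappa N)}$ is admissible when $\kappa K\le N$, and it proves the second claim. $\square$

## D. Proofs of the Lower Bounds

Multiplying all inputs by $\varrho>0$ and dividing all input weights by $\varrho$ preserves the outputs and every $q_j$. It multiplies the derivatives with respect to the input weights by $\varrho$. We call this *shrinking the inputs*.

### D.1. From Equal Firing Rates to Small Discrepancy

Fix a finite population. Call

$$h=\sum_{j\le T}\nu_j(\psi_j)_+$$

an *evenly firing network* if each $\psi_j$ is affine, equals $1$ or is negative at every example, and equals $1$ on the same fraction $\pi_j$ of every client's examples. Its *mass* is $\sum_j|\nu_j|\pi_j$.

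**Lemma 3 (Decorrelation).** Given $T,\mu,\eta$, let $L=\lceil8T^2\mu/\eta\rceil$. One can replace every example by $L^2$ copies, add five input coordinates, and shrink the inputs, so that the following holds. Every evenly firing network with at most $T$ terms and mass at most $\mu$ has a realization with the same outputs such that

- the curvature of each neuron is the same at all clients, and
- $\operatorname{tr}H\le3\mu$ and $\Delta\le\eta$ on every list of clients.

*Proof.* Discard the terms with $\nu_j\pi_j=0$. Index the copies by $(s_1,s_2)\in[L]^2$, and append the coordinates $s_1,s_2,s_1^2,s_1s_2,s_2^2$. For each $j$ and each line $s_1+js_2=o$ that meets the grid, create a neuron with output weight $\operatorname{sign}(\nu_j)\sqrt{|\nu_j|}$ and preactivation

$$\sqrt{|\nu_j|}\,\big(\psi_j(x)-2(s_1+js_2-o)^2\big).$$

It fires exactly when $\psi_j=1$ and the copy lies on its line. The outputs are therefore unchanged, and the neuron's curvature does not depend on the client. There are at most $2T^2L$ neurons.

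When this neuron fires, its gradient in $(a,c,w)$ is $\sqrt{|\nu_j|}(1,\pm1,\pm x)$, where $x$ is the full input. Once $|x|\le1$, this gives $\operatorname{tr}H_Z\le3\mu$.

**Step 1: The limiting matrices.** As the inputs shrink, $H_Z$ converges to a matrix $G_Z$ indexed by the neurons, up to an isometric embedding common to all clients. This $G_Z$ is the Gram matrix of the firing indicators multiplied by $\sqrt{2|\nu_j|}$.

Consider a neuron $\alpha=(j,o)$ whose line contains $n_\alpha$ grid points. Its diagonal entry is

$$G_{\alpha\alpha}=2|\nu_j|\pi_jn_\alpha/L^2$$

at every client. Its line is disjoint from the other lines with index $j$. For each $l\ne j$, it shares a grid point with exactly $n_\alpha$ lines of index $l$, one point with each. By Cauchy–Schwarz, each corresponding entry has square at most $4|\nu_j\nu_l|\pi_j\pi_l/L^4$. Therefore

$$\sum_{\beta\ne\alpha}G_{\alpha\beta}^2/G_{\alpha\alpha}\le2\mu/L^2.\tag{16}$$

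**Step 2: The discrepancy.** For any positive semidefinite $G$ with positive diagonal, Jensen's inequality applied to the spectral measure of coordinate $\alpha$ gives

$$G_{\alpha\alpha}\ln G_{\alpha\alpha}\le(G\ln G)_{\alpha\alpha}\le G_{\alpha\alpha}\ln\frac{(G^2)_{\alpha\alpha}}{G_{\alpha\alpha}}\le G_{\alpha\alpha}\ln G_{\alpha\alpha}+\sum_{\beta\ne\alpha}\frac{G_{\alpha\beta}^2}{G_{\alpha\alpha}}.$$

Use the upper bound for each client. Use the lower bound for the average matrix, which has the same diagonal. By (16), the limiting discrepancy is at most $4T^2\mu/L\le\eta/2$.

All these matrices have bounded dimension and trace, and the convergence in Step 1 is uniform over the networks considered. Uniform continuity of $\Phi$ gives $\Delta\le\eta$ after sufficient shrinking. $\square$

### D.2. Proof of Theorem 6.1

In both populations, a client's labels are multiplied by a uniform sign that is independent of its inputs. Since $|z-1|+|z+1|\ge2$, every predictor has expected loss at least $1$.

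**Part (a).** A client has the single input $x=\varrho(t,t^2,\dots,t^d)$, with $t$ uniform on $[0,1]$, and a uniform sign as its label. Split the cohort into at most $N/\lfloor d/2\rfloor+2$ groups, each with a common label $y$ and at most $\lfloor d/2\rfloor$ members. For a group with parameters $t_l$, use output weight $y\sqrt\gamma$ and preactivation

$$\sqrt\gamma\,\Big(1-\Lambda\prod_l(t-t_l)^2\Big).$$

This is affine in $x$. The parameters in the cohort are almost surely distinct, so for large $\Lambda$ it is negative at all other cohort members. The network then outputs $\gamma y$ on the cohort.

A client's gradient is $\sqrt\gamma(1,y,yx)$ in the block of its group and zero elsewhere. As $\varrho\to0$, the trace tends to $2\gamma$, and $\Delta$ tends to $2\gamma$ times the Shannon entropy of the group proportions. Both limits are uniform over cohorts. The entropy is at most the logarithm of the number of groups, so a small $\varrho$ gives the claim.

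**Part (b), Step 1: The population.** Put $t=\lceil2\log_2N\rceil+1$ and $d'=d-2t-5$. For large enough $C$ we have $d'\ge d/2$. A client is a uniform triple

$$(\beta,b,\chi)\in[d']\times\{\pm1\}^t\times\{\pm1\}.$$

It has one example for each $\zeta=(\zeta_0,\dots,\zeta_t)\in\{\pm1\}^{t+1}$, namely

$$x=\big(\zeta_0e_\beta,\ (\zeta_l,\zeta_lb_l)_{l=1}^t\big),\qquad y=\chi\prod_{l=0}^t\zeta_l,$$

where $e_\beta$ is a standard basis vector of $\mathbb R^{d'}$.

**Step 2: Evenly firing components.** For $\tau\in\{\pm1\}^{d'}$ and $A\subseteq[t]$, define a linear map $R(x)\in\{\pm1\}^{t+1}$ as follows. Its coordinate $0$ is $\langle\tau,\zeta_0e_\beta\rangle$. Its coordinate $l\ge1$ is $\zeta_lb_l$ if $l\in A$ and $\zeta_l$ otherwise. At every client, $R(x)$ is uniform.

For $o\in\{\pm1\}^{t+1}$, the affine function $\langle o,R(x)\rangle-t$ equals $1$ if $R(x)=o$ and is negative otherwise. Give its positive part the coefficient $\prod_lo_l$ and sum over $o$. The result is an evenly firing network of mass $1$ that computes

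$$\tau_\beta\,b_A\prod_l\zeta_l,\qquad\text{where }b_A=\prod_{l\in A}b_l.$$

**Step 3: Fitting the cohort.** For the cohort $(\beta_i,b_i,\chi_i)_{i\le N}$, expand

$$U(\beta,b):=\sum_i\chi_i\mathbf 1\{(\beta_i,b_i)=(\beta,b)\}=\sum_A\widehat U_\beta(A)\,b_A,$$

where

$$\widehat U_\beta(A)=2^{-t}\sum_{i:\,\beta_i=\beta}\chi_i\,(b_i)_A.$$

By Carathéodory's theorem, the vector $\widehat U(A)\in\mathbb R^{d'}$ is $\|\widehat U(A)\|_\infty$ times a convex combination of at most $d'+1$ sign vectors. So $U(\beta,b)\prod_l\zeta_l$ is an evenly firing network with $N^{O(1)}$ terms and mass $\sum_A\|\widehat U(A)\|_\infty$.

Each $2^t\widehat U_\beta(A)$ is a sum of independent centered variables bounded by $1$, with total variance $N/d'$. Since $d\ln d\le N$, Bernstein's inequality and a union bound over $\beta$ show that the expected mass is $O(\sqrt{N\ln d/d})$.

By Markov's inequality, the mass is at most some $\mu_0=O(\sqrt{N\ln d/d})$ with probability at least $3/4$. The vectors $b_i$ are distinct with probability at least $3/4$. When both events hold, output $\gamma$ times this network, where $\gamma=\min\{1,S/(3\mu_0)\}$. It equals $\gamma y$ on the cohort. Otherwise output the zero network.

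Then $\mathbb E\widehat{\mathcal L}\le1-\gamma/2$. Lemma 3 with $\mu=\gamma\mu_0$ supplies the stated bounds on $\operatorname{tr}H$, $\Delta$ and $m$. $\square$

### D.3. Proof of Theorem 6.2

**Step 1: The population.** A client is a uniform index $i\in[2N]$. It has one example for each check in its list and each $t\in\mathbb F^r$ with $\sum_l\gamma_lt_l=0$. All labels are $+1$. Fix an injection $\iota:[M]\times\mathbb F\to\mathbb Z$. The input of an example is

$$\big(\iota(p_l,t_l),\ \iota(p_l,t_l)^2\big)_{l\le r}.$$

**Step 2: The network.** Let $z\in\mathbb F^{2N}$ be the indicator vector of the indices in the cohort. For $l\le r$ and $p\in[M]$, put

$$\psi_{l,p}=1-2\big(\iota(p_l,t_l)-\iota(p,\mathsf C(z)_p)\big)^2.$$

This is affine in the input. It equals $1$ if $p_l=p$ and $t_l=\mathsf C(z)_p$, and is negative otherwise. Define

$$h=2r-1-2\sum_{l,p}(\psi_{l,p})_+=2r-1-2\sum_l\mathbf 1\{t_l=\mathsf C(z)_{p_l}\}.$$

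Because $r\ge3$ and the coefficients are nonzero, the symbols $t_l$ are uniform and pairwise independent given the check. By smoothness, each $\psi_{l,p}$ therefore fires at rate $1/(M|\mathbb F|)$ at every client. Pairwise independence also makes $\mathbb E_Zh^2$ independent of the client, so $\Gamma=0$.

Counting the constant as a term with $\psi\equiv1$, the network is evenly firing, with $rM+1$ terms and mass at most $3r$. Lemma 3 gives property 2 and the stated values of $d$ and $m$.

**Step 3: The errors.** If $i$ is in the cohort, then $z_i=1$. The code symbols at any check then have weighted sum $1$, so they cannot all agree with $t$. Thus $h\ge1$ and the hinge loss is zero.

If $i$ is not in the cohort, then $z_i=0$. Exactly one of the $|\mathbb F|^{r-1}$ vectors $t$ agrees with all the code symbols, and there $h=-1$. A new client's index lies outside the cohort with probability at least $1/2$. $\square$

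### D.4. Proof of Proposition 6.3

Each client has two independent uniform points on the unit circle, labeled $0$ and $1$ in random order. Every predictor has expected absolute loss at least $1/2$ on a new client.

For each cohort example labeled $0$, take a first-layer unit $\phi_i$ as in Example 2.1. It equals $1$ at that example and has negative preactivation at all other cohort examples. Let

$$h=a\Big(c+\sum_iw_i\phi_i\Big)_+,\qquad a=c=1,\quad w_i=-2.$$

At an example labeled $0$, the outer preactivation is $-1$, so the output and the whole gradient vanish. At an example labeled $1$, the first layer is inactive and the output is $1$. The only nonzero derivatives there are $\partial_ah=\partial_ch=1$. Hence the network interpolates, and all the $H_i$ equal the same matrix of trace $1$. $\square$
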